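# Approximate Regret in Inference Delivery Networks with Limited Information Exchange: Tight Bounds for Large Catalogs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an inference delivery network (IDN), computing nodes decide online which machine learning models to host. The INFIDA policy of Si Salem et al. uses only control messages along request paths and has $(1-1/e)$-regret $O(\sqrt T)$ against an adversary who chooses requests and available capacities. We determine how far this guarantee can be improved by policies with limited information exchange.

Consider a path of $k$ nodes, each hosting one of $M$ equal-size models, and policies that exchange $M^{o(1)}$ bits per slot. Let $k\to\infty$ with $k=M^{o(1)}$. For $k\ln M\ll T\ll k^3\ln M$, every such policy has $(1-1/e)$-regret at least $(1-o(1))\sqrt{2kT\ln M}/e$. For $T\ge 2k^3\ln M$, the bound is $(1-o(1))k^2\ln M/e$. With unrestricted communication, the regret is at most $k\ln M$.

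The lower bounds need no complexity assumption. They also hold per path, on suitably large networks, for policies that send arbitrarily long messages to neighbors for a bounded number of rounds per slot. A clipped version of INFIDA matches them, including the leading constants. For catalogs that are large relative to $kT$, we obtain matching bounds at every approximation ratio in $[1/2,1]$.

## I. Introduction

Inference requests can be served close to the user by a small model, or in a remote data center by a large one. Si Salem, Castellano, Neglia, Pianese, and Araldo [1] introduced IDNs to manage this choice across a whole network. Their policy INFIDA lets each node update its own models from local observations and control messages. Over $T$ slots, it collects a fraction $1-1/e$ of the gain of the best static allocation, minus an additive term $A\sqrt T$.

The optimality discussion in [1] concerns the factor $1-1/e$. It leaves open whether the additive term is needed, and the two standard lower bound arguments do not answer this question. Hardness of approximation applies only to ratios above $1-1/e$. The usual $\Omega(\sqrt T)$ bounds of online learning rely on random fluctuations of the benchmark, which are swamped once the benchmark is discounted by a constant factor.

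In fact, the additive term can be small if information is shared freely. Take a path of $k$ nodes, each hosting one of $M$ models, with a gain of 0 or 1 per slot. A central controller can run exponential weights [2] over the $M^k$ allocations, doubling the weight of each allocation that would have gained. It collects at least $(\ln 2)\,\mathrm{OPT}-k\ln M$ in expectation. Since $\ln 2>1-1/e$, its $(1-1/e)$-regret is at most $k\ln M$.

A larger lower bound must therefore use some restriction on the policy. We use the restriction around which INFIDA is designed: each node sees only its own capacities and tells the others little about them. Our contributions are the following.

1. We define an explicit function $V$ that measures how much an adversary gains by hiding a good allocation (Sec. III).
2. We give a polynomial-time variant of INFIDA with messages of logarithmic length (Sec. IV). Its regret is bounded by $V$ on every IDN with equal-size models.
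3. For large catalogs, we prove that $V$ is asymptotically a lower bound for all policies with short messages, and for all policies with short communication range (Sec. V). This is our main result. It shows that $\sqrt T$ growth is unavoidable at ratio $1-1/e$ up to horizons of order $k^3\ln M$.

## II. Related Work

On the path just described, the bound of [1] is of order $k\sqrt{MT\ln M}$. The later reduction of Si Salem et al. [3] gives $O(k\sqrt{T\ln M})$, and improves the ratio for functions of bounded degree. Harvey, Liaw, and Soma [4] obtain $O(\sqrt{kT\ln M})$ at ratio $1-1/e-\epsilon$ with a centralized algorithm for general monotone submodular rewards.

The regret lower bounds for online submodular maximization in [5] and for caching in [6] concern the undiscounted benchmark. So do those for distributed learning with limited communication in [7]. Tajdini, Jain, and Jamieson [8] point out that $(1-1/e)$-regret can be negative, and prove bandit lower bounds against a greedy benchmark instead. We know of no earlier lower bound of order $\sqrt{kT\ln M}$ for the $(1-1/e)$-regret.

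The ratio $1-(1-1/k)^k$ is a known barrier. McGregor and Vu [9] use communication complexity to show that exceeding it for maximum coverage requires large space in the streaming model. Planting sets that cover each element exactly once goes back to Feige [10]. We do not claim this threshold as new. Our subject is the additive loss, in particular below the threshold.

Our first lower bound draws on the direct-sum method of information complexity [11] and on the hidden-coordinate problems of Shamir [12] and Dagan and Shamir [13]. The second follows the practice of analyzing local algorithms for planted problems on trees [14], and uses a standard comparison with erasure channels. Exact trade-offs between ratio and additive loss were found by Vovk [15] for prediction with expert advice. Our clipped step resembles passive-aggressive updates [16], and our rounding lemma rests on a stability theorem of Brändén and Jonasson [17].

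## III. Inference System Design

### A. Nodes, Requests, and Allocation Gain

We use the model of [1]. Models have unit size, except in Proposition V.5. Each node $v$, other than a repository, hosts at most $b_v$ of $M$ models, where $b_v$ is an integer with $1\le b_v<M$. Its allocation is $x^v\in\{0,1\}^M$.

A request type $\rho$ follows a fixed path to a repository, which can always serve it. We assume that the budgets along each path sum to at most $k$, where $k\ge2$. Serving $\rho$ with model $m$ at node $v$ saves $\Delta^v_{\rho,m}$ compared with the repository. Costs are scaled so that $\Delta^v_{\rho,m}\le1$.

In slot $t$, an oblivious adversary chooses the number $r^t_\rho$ of requests of each type and the potential available capacities $l^{t,v}_{\rho,m}\le r^t_\rho$. The capacity is zero if $v$ is off the path or $m$ is unsuitable. Requests use the hosted models with the largest savings first. For $r_\rho^t>0$ and $u\in[0,1]$, put
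$$q^{t,v}_{\rho,m}(u)=\frac{l^{t,v}_{\rho,m}}{r^t_\rho}\,\mathbf 1\{\Delta^v_{\rho,m}>u\}\in[0,1].$$
Counting the requests that save more than $u$ gives the allocation gain of [1, Lemma III.1]:
$$G_t(x)=\sum_\rho r^t_\rho\int_0^1\min\Big\{1,\sum_v\langle q^{t,v}_\rho(u),x^v\rangle\Big\}\,du. \tag{1}$$

Fix $\psi\in[1/2,1]$. The $\psi$-regret of a policy is the supremum, over the adversary's sequences, of
$$\psi\max_x\sum_{t=1}^TG_t(x)-\mathbb E\sum_{t=1}^TG_t(x_t).$$

### B. Information Exchange

All nodes know the topology, the costs, and $T$. They may share random bits and have unlimited memory and computing power. At the end of slot $t$, node $v$ observes the requests on the paths through it and its own capacities, for all $M$ models. The nodes then communicate and choose $x_{t+1}$. We consider two classes of policies.

- A **$B$-bit policy** runs in each slot an interactive protocol that writes at most $B\ge1$ bits on a board visible to all nodes. As usual, the board and the shared random bits determine who writes next.
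- An **$R$-local policy** runs $R$ synchronous rounds per slot. In each round, nodes send messages of any length to their neighbors.

INFIDA is $2k$-local. On the single-path instance below, it is also a short-message policy when its counter has finite precision.

### C. The Value of Hiding an Allocation

A *pair* is $(\theta,z)$ with $0<z\le\theta\le1/k$. Suppose that each of $k$ nodes has one special model, available with probability $\theta$, and that two special models are never available together. Every other model is available independently with probability $z$. Nodes that host ordinary models then incur, per slot, the $\psi$-regret
$$g(\theta,z)=\psi k\theta-1+(1-z)^k.$$
Meanwhile, each node gathers evidence about its special model at rate $\mathrm{kl}(\theta\|z)$, the Bernoulli relative entropy. This suggests the definition
$$V(T,L)=\sup\Big\{\sum_i\tau_i\,g(\theta_i,z_i):\ \sum_i\tau_i\le T,\ \ \sum_i\tau_i\,\mathrm{kl}(\theta_i\|z_i)\le L\Big\}, \tag{2}$$
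where the supremum is over finite families of pairs and reals $\tau_i\ge0$. The function $V$ is nonnegative, nondecreasing, concave, and positively homogeneous.

Write $\psi_k=1-(1-1/k)^k$ and $\beta=(1-1/k)^{k-1}$.

**Lemma III.1.** *Let $T,L>0$.*

*(a) With $U_j=\max_{0\le\tau\le T}\{\beta\sqrt{2j\tau L}+(\psi-\psi_k)\tau\}$,*
$$U_{k-1}-kL\le V(T,L)\le U_k+kL.$$

*(b) There are $d,\lambda\ge0$ such that $V(T,L)=dT+\lambda L$ and $g(\theta,z)\le d+\lambda\,\mathrm{kl}(\theta\|z)$ for every pair.*

The proof is in Appendix A.

## IV. Clipped INFIDA Algorithm

### A. Algorithm Overview

Suppose that at most $N$ requests arrive in total, and that in any slot at most $W$ requests have paths through any one non-repository node. Put
$$H=\sum_vb_v\ln(M/b_v),$$
and let $d,\lambda$ be given by Lemma III.1(b) at the point $(N,WH/k)$. The number $\lambda$ is the tuning parameter of the policy.

As in INFIDA, node $v$ keeps a fractional state in $\mathcal Y^v=\{y\in[0,1]^M:\sum_my_m=b_v\}$.

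**Algorithm 1** (at node $v$). Start from $y^v_m=b_v/M$. In each slot:

1. Host the models obtained by rounding $y^v$ (Sec. IV-C).
2. For each active request type $\rho$ through $v$, obtain a level $u_\rho$ and a step size $\eta_\rho$ (Sec. IV-B).
3. Set $w^v=\sum_\rho(r^t_\rho/W)\,\eta_\rho\,q^{t,v}_\rho(u_\rho)$.
4. Multiply each $y^v_m$ by $e^{w^v_m}$, rescale the vector to sum $b_v$, and project it onto $\mathcal Y^v$ in relative entropy.

The projection takes $O(M\log M)$ time [1, Appendix D].

### B. Step Size Computation

The first node on the path draws $u_\rho$ uniformly from $[0,1]$. Only its rank among the savings of $\rho$ needs to be transmitted. A control message then accumulates
$$Z_\rho=\sum_v\langle q^{t,v}_\rho(u_\rho),y^v\rangle,$$
with each summand rounded up to a positive multiple of $1/(kN)$. The result $\hat Z_\rho$ is positive, lies in $[Z_\rho,Z_\rho+1/N]$, and is sent back along the path. Every node on the path sets
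$$z_\rho=\frac{\min\{\hat Z_\rho,1\}}k,\qquad \eta_\rho=\min\Big\{\frac{\psi k}\lambda,\ \ln\frac{1-z_\rho}{(k-1)z_\rho}\Big\}, \tag{3}$$
with the convention $\psi k/0=\infty$.

INFIDA takes a full step whenever the counter is below 1. Rule (3) shrinks the step as the counter approaches 1. The policy is $2k$-local, and each message has $O(\log(kMN))$ bits.

### C. State Rounding

Nodes round independently with DepRound, as in [1], always acting on the first two fractional coordinates. If their sum is at most 1, one receives the sum and the other 0. Otherwise, one receives 1 and the other the remainder. The random choice preserves expectations.

**Lemma IV.1.** *For vectors $q^v\in[0,1]^M$ along a path, let $Z=\sum_v\langle q^v,y^v\rangle$. Then*
$$\mathbb E\min\Big\{1,\sum_v\langle q^v,x^v\rangle\Big\}\ge1-(1-Z/k)^k.$$

The proof is in Appendix B.

## V. Theoretical Guarantees

The *line* is the IDN with $k$ nodes of budget 1 followed by a repository. There is one task, with $M$ models of equal accuracy and delay. The last link has latency 1 and the others have latency 0, so every saving equals 1. At most one request arrives per slot. The gain is 1 exactly when some node hosts a model whose available capacity is 1.

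**Theorem V.1** (short messages). *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, if $\ln(M/B)\ge C_\epsilon\ln(kT)$, every $B$-bit policy on the line has $\psi$-regret at least*
$$(1-\epsilon)\,V\big(T,\ln(M/B)\big)-5.$$

*Proof (sketch).* We plant special models as in Sec. III-C, following a nearly optimal solution of (2). No node can identify its special model from its own data. The special models are strongly dependent across nodes, but a short transcript says almost nothing about a typical model. The transcript is therefore close in distribution to one in which nothing is planted. The full proof is in Appendices C and D. ∎

**Theorem V.2** (short range). *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that the following holds whenever $\ln M\ge C_\epsilon\ln(kT)$. For every $R$ there is an IDN with some number $n$ of nodes of budget 1, whose paths are copies of the line, on which every $R$-local policy has $\psi$-regret at least*
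$$\frac nk\big[(1-\epsilon)\,V(T,\ln M)-5\big].$$
*The adversary uses at most $n/k$ requests per slot, on disjoint paths.*

The proof is in Appendix E. The network is very large, since it looks like a tree as far as information can travel.

**Theorem V.3** (upper bound). *On every IDN of Sec. III-A, against sequences obeying the bounds $N$ and $W$, Algorithm 1 has $\psi$-regret at most $V(N,WH/k)+1$.*

The proof is in Appendix F. On the line, this bound equals $V(T,\ln M)+1$. In the setting of Theorem V.2, it equals $\frac nkV(T,\ln M)+1$. Both lower bounds are thus asymptotically attained, the first when $B=M^{o(1)}$ is large enough to carry the messages of Algorithm 1.

**Corollary V.4.** *Let $\psi=1-1/e$ and $k\to\infty$, with $\ln k=o(\ln M)$ and $T/(k\ln M)\to\infty$. Put $T_0=\min\{T,2k^3\ln M\}$ and*
$$F=\frac1e\Big(\sqrt{2kT_0\ln M}-\frac{T_0}{2k}\Big).$$
*On the line, every $M^{o(1)}$-bit policy has $\psi$-regret at least $(1-o(1))F$, and Algorithm 1 has $\psi$-regret at most $(1+o(1))F$. The same bounds, multiplied by $n/k$, hold for $R$-local policies in the setting of Theorem V.2.*

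*Proof.* We have $\beta=(1+o(1))/e$ and $\psi_k-\psi=(1+o(1))/(2ek)$. The function $\sqrt{2k\tau L}-\tau/(2k)$ increases up to $\tau=2k^3L$ and then decreases. Also, $k\ln M=o(F)$. By Lemma III.1(a), both $V(T,\ln M)$ and $V(\lfloor T_0\rfloor,\ln M)$ equal $(1+o(1))F$.

Theorem V.3 gives the upper bound. For the lower bounds, send no requests after slot $\lfloor T_0\rfloor$ and apply Theorems V.1 and V.2 at that horizon. Since $\ln(kT_0)=o(\ln M)$, they eventually apply for each fixed $\epsilon$. ∎

Thus $F\sim\sqrt{2kT\ln M}/e$ when $T=o(k^3\ln M)$, and $F=k^2\ln M/e$ when $T\ge2k^3\ln M$. The central controller of Sec. I is a $kM$-bit policy with regret at most $k\ln M$. Over long horizons, limiting the information exchange therefore multiplies the regret by at least $(1-o(1))k/e$.

If a constant factor may be lost, a polynomial catalog suffices. Taking $\epsilon=1/2$ gives the lower bound $\Omega(F)$ whenever $M\ge k^C$, for an absolute constant $C$, and $B\le\sqrt M$.

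The upper bound with constant $\sqrt2/e$ also holds for models of unequal size.

**Proposition V.5.** *Let models have sizes $s^v_m\ge1$, let $0<b_v<\|s^v\|_1$, and put $H=\sum_vb_v\ln(\|s^v\|_1/b_v)$. Allow each node to exceed its budget by one model, as INFIDA does. Then a variant of Algorithm 1 has $(1-1/e)$-regret at most*
$$\frac1e\sqrt{2NWH}+WH+1.$$

The proof is in Appendix G. By Corollary V.4, the leading constant cannot be lowered in either class of policies.

## VI. Conclusions

For large catalogs of equal-size models, the function $V$ gives the best worst-case guarantee available to an IDN policy with limited information exchange. At ratio $1-1/e$, the $\sqrt T$ term in the guarantee of INFIDA is necessary up to horizons of order $k^3\ln M$, and a clipped step attains the optimal constant.

Our lower bounds use the adversary's control of available capacities, which is part of the model analyzed in [1]. They do not cover capacities generated by a specific scheduler. Whether a centralized polynomial-time policy can beat $V$ at ratio $1-1/e$ remains open.

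## Appendix A. Proof of Lemma III.1

**(a)** Let $\varphi(Z)=1-(1-Z/k)^k$. On $[0,1]$ we have $-1\le\varphi''\le0$. Moreover, $\varphi(0)=0$, $\varphi(1)=\psi_k$, and $\varphi'(1)=\beta\le1/2$. The identity $\mathrm{kl}(\theta\|z)=\int_z^\theta\frac{\theta-u}{u(1-u)}du$ gives
$$\frac{(\theta-z)^2}{2\theta}\le\mathrm{kl}(\theta\|z)\le\frac{(\theta-z)^2}{2z(1-\theta)}. \tag{4}$$

For a pair, write $a=k\theta\le1$ and $\delta=1-z/\theta$. By concavity and Taylor's theorem,
$$g=\psi a-\varphi(a(1-\delta))\le a\big(\psi-\varphi(1-\delta)\big)\le a\big(\psi-\psi_k+\beta\delta+\delta^2/2\big). \tag{5}$$
By (4), every feasible family in (2) has $\sum_i\tau_ia_i\delta_i^2\le2kL$. Put $\tau=\sum_i\tau_ia_i\le T$. Cauchy–Schwarz gives $\sum_i\tau_ia_i\delta_i\le\sqrt{2k\tau L}$. Summing (5) proves $V\le U_k+kL$.

Conversely, fix $\tau\in(0,T]$. Let $x=\sqrt{2(k-1)L/\tau}$ and $\delta=x/(1+x)$, and use the single pair $(1/k,(1-\delta)/k)$. By (4),
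$$\tau\,\mathrm{kl}\le\frac{\tau\delta^2}{2(k-1)(1-\delta)}\le L.$$
Concavity gives $g\ge\psi-\psi_k+\beta\delta$, and $\delta\ge x-x^2$. Since $\tau\beta x^2\le kL$, we obtain $V\ge U_{k-1}-kL$.

**(b)** Let $\lambda\ge0$ be a supergradient of $V(T,\cdot)$ at $L$, and put $d=(V(T,L)-\lambda L)/T$. Then $V(T,L')\le dT+\lambda L'$ for all $L'\ge0$. Taking $L'=0$ gives $d\ge0$. For a pair, take $L'=T\,\mathrm{kl}(\theta\|z)$ and use $Tg(\theta,z)\le V(T,L')$. ∎

## Appendix B. Proof of Lemma IV.1

Consider one node with budget $b$, and let $f(s)=\mathbb E\prod_ms_m^{x_m}$. This polynomial has no zero with all $s_m$ in the open upper half-plane [17]. We recall the short argument.

The claim is clear if $y$ is integral. Otherwise, suppose the first step acts on coordinates 1 and 2. Later steps do not depend on which of the two carries the remainder. Let $\tilde f$ be the polynomial of the shorter vector in which that remainder replaces both coordinates. It is affine in its first variable. For a suitable convex combination $\ell=\alpha s_1+(1-\alpha)s_2$, the two kinds of step give
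$$f(s)=\tilde f(\ell,s_3,\dots)\qquad\text{or}\qquad f(s)=\ell\,\tilde f(s_1s_2/\ell,s_3,\dots).$$
Weighted arithmetic and harmonic means preserve the upper half-plane, so the claim follows by induction.

By continuity, assume all $q_m>0$. The real polynomial $u\mapsto f(\mathbf 1-uq)$ has degree $b$ and, by the claim, only real zeros. It is positive for $u<1$ and equals 1 at $u=0$. Hence it equals $\prod_{i=1}^b(1-c_iu)$ with $c_i\in(0,1]$. Differentiating at 0 gives $\sum_ic_i=\langle q,y\rangle$. The AM–GM inequality at $u=1$ yields
$$\mathbb E\prod_m(1-q_mx_m)\le(1-\langle q,y\rangle/b)^b.$$

Finally, $\min\{1,\sum_ja_j\}\ge1-\prod_j(1-a_j)$ for $a_j\in[0,1]$. Since nodes round independently, the expectation in the lemma is at least
$$1-\prod_v\big(1-\langle q^v,y^v\rangle/b_v\big)^{b_v}.$$
Pad the product with $k-\sum_vb_v$ factors equal to 1 and apply AM–GM again. ∎

## Appendix C. Supporting Lemmas for the Lower Bounds

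Let $L=\ln(M/B)$ for Theorem V.1 and $L=\ln M$ for Theorem V.2. Put
$$\gamma=\epsilon/3,\qquad K=(1-2\gamma)L\ge L/3.$$

**Lemma C.1** (schedule). *There are pairs $(\theta_t,z_t)$, $1\le t\le T'$, with $T'\le T$, such that*
$$\sum_t\mathrm{kl}(\theta_t\|z_t)\le K,\qquad\sum_tg(\theta_t,z_t)\ge(1-\epsilon)V(T,L)-4,$$
*and $z_t\ge\gamma\theta_t/2\ge\gamma/(2kT)$ for all $t$.*

*Proof.* Take a feasible family for $V(T,K)$ with value at least $V(T,K)-1$. For fixed pairs, (2) is a linear program with two constraints, so we may assume that at most two $\tau_i$ are positive.

Discard pairs with $g<1/T$, losing at most 1. Since $g\le k\theta\le1$, the remaining pairs have $\theta\ge1/(kT)$. Round the $\tau_i$ down, losing at most 2.

If $z<\gamma\theta/2$, raise $z$ to $\gamma\theta/2$. This lowers $\mathrm{kl}$. Because $\psi\ge1/2$, the new value of $g$ is at least
$$\psi k\theta-\gamma k\theta/2\ge(1-\gamma)\psi k\theta,$$
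which is at least $1-\gamma$ times the old value.

Now list each pair $\tau_i$ times. The claim follows from $V(T,K)\ge(1-2\gamma)V(T,L)$. ∎

No requests arrive after slot $T'$. We assume $T'\ge1$, since otherwise the claimed lower bounds are negative.

**The planted distribution $P$.** On the line, one request arrives in each slot $t\le T'$. Node $v$ has an array $X^v$ of available capacities $X^v_{t,m}\in\{0,1\}$, with one row per slot and one column per model. The following choices are independent.

- Each node $v$ has a special model $\sigma_v$, uniform in $[M]$.
- In each slot $t$, with probability $k\theta_t$, exactly one uniformly chosen bit among $\xi^1_t,\dots,\xi^k_t$ is 1. Otherwise all are 0. We set $X^v_{t,\sigma_v}=\xi^v_t$.
- Every other entry $X^v_{t,m}$ is Bernoulli$(z_t)$.

The allocation $\sigma$ has expected total gain $\sum_tk\theta_t$.

A special column has law $\mu=\bigotimes_t\mathrm{Ber}(\theta_t)$, and an ordinary column has law $\nu=\bigotimes_t\mathrm{Ber}(z_t)$. Let $\Lambda=d\mu/d\nu$.

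**Lemma C.2** (likelihood ratio). *We have $\mu\big(\Lambda>e^{(1-\gamma)L}\big)\le\zeta$, where $\zeta=e^{-\gamma^4L/192}$.*

*Proof.* Consider one slot. Let $A(u)=\ln(1-z+ze^u)$, and let $\eta\ge0$ solve $A'(\eta)=\theta$. The slot contributes the factor $e^{\eta\xi-A(\eta)}$ to $\Lambda$. Since $\theta\le1/2$,
$$e^\eta=\frac{\theta(1-z)}{z(1-\theta)}\le\frac4\gamma.$$

We have $|A'''|\le A''$, so $A''$ varies by a factor of at most $e^{2\eta}\le16/\gamma^2$ on $[0,2\eta]$. Also,
$$\mathrm{kl}(\theta\|z)=\eta A'(\eta)-A(\eta)\ge\frac{\eta^2}2\min_{[0,2\eta]}A''.$$
For $0\le s\le1$, Taylor's theorem at $\eta$ therefore gives
$$A((1+s)\eta)-(1+s)A(\eta)\le(s+16s^2/\gamma^2)\,\mathrm{kl}(\theta\|z).$$

The left side, summed over slots, equals $\ln\mathbb E_\mu\Lambda^s$. Markov's inequality with $s=\gamma^3/32$ yields
$$\mu\big(\Lambda>e^{(1+\gamma)K}\big)\le e^{-\gamma^4K/64}.$$
Finally, $(1+\gamma)K\le(1-\gamma)L$ and $K\ge L/3$. ∎

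## Appendix D. Proof of Theorem V.1

Fix all random bits of the policy. At the end of each slot, let every node also announce whether it hosted an available model. The transcript $\Pi$ then determines the total gain and has at most $(B+k)T\le2kBT$ bits.

Let $Q$ be the distribution under which all entries $X^v_{t,m}$ are independent Bernoulli$(z_t)$. The allocation $x_t$ depends only on earlier slots, so
$$\mathbb E_Q\sum_tG_t(x_t)\le\sum_t\big(1-(1-z_t)^k\big). \tag{6}$$
We bound the total variation distance $\mathrm{TV}$ between the laws of $\Pi$ under $P$ and $Q$.

**Step 1: factorization.** The inputs $(X^1,\dots,X^k)$ that produce a given transcript form a product set. Hence, under $Q$, the arrays remain independent given $\Pi$.

Let $h_{v,m}$ be the density, with respect to $\nu$, of column $m$ of $X^v$ given $\Pi$ under $Q$. Put $h_v=\frac1M\sum_mh_{v,m}$. Conditioning $P$ on $\sigma$ and $\xi$ gives the same law as conditioning $Q$ on column $\sigma_v$ of $X^v$ being $\xi^v$ for every $v$. Bayes' rule and averaging over the independent $\sigma_v$ give
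$$\frac{P(\Pi)}{Q(\Pi)}=\mathbb E_{\sigma,\xi}\prod_vh_{v,\sigma_v}(\xi^v)=\mathbb E_\xi\prod_vh_v(\xi^v).$$

For nonnegative numbers, $\prod_vh_v\ge1-\sum_v(1-h_v)_+$. Each $\xi^v$ has law $\mu$, so
$$\mathrm{TV}=\mathbb E_Q\Big(1-\frac{P(\Pi)}{Q(\Pi)}\Big)_+\le\sum_v\mathbb E_Q\,\mathbb E_\mu(1-h_v)_+. \tag{7}$$

**Step 2: information per column.** The columns are independent under $Q$. Their mutual informations with $\Pi$ thus sum to at most the entropy of $\Pi$. By convexity of $h\ln h$,
$$\sum_v\mathbb E_Q\,\mathbb E_\nu[h_v\ln h_v]\le\frac1M\sum_{v,m}I_Q(X^v_{\cdot,m};\Pi)\le\frac{2kBT}M=2kTe^{-L}. \tag{8}$$

**Step 3: change of measure.** For $h\ge0$, we have $(1-h)_+^2\le2(h\ln h-h+1)$. Moreover, $\mathbb E_\nu h_v=1$ and
$$\mathbb E_\nu\big[\Lambda^2\mathbf 1\{\Lambda\le e^{(1-\gamma)L}\}\big]\le e^{(1-\gamma)L}.$$
Lemma C.2 and Cauchy–Schwarz give
$$\mathbb E_\mu(1-h_v)_+\le\zeta+\sqrt{2e^{(1-\gamma)L}\,\mathbb E_\nu[h_v\ln h_v]}.$$
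Insert this into (7), and use (8) with the concavity of the square root:
$$\mathrm{TV}\le k\zeta+2k\sqrt T\,e^{-\gamma L/2}.$$

If $L\ge C_\epsilon\ln(kT)$ with $C_\epsilon$ large enough, the right side is at most $1/T$. The total gain lies in $[0,T]$, so its expectation under $P$ exceeds the bound (6) by at most 1. This remains true after averaging over the policy's random bits.

The benchmark has expectation at least $\sum_tk\theta_t$ under $P$. Hence some sequence forces $\psi$-regret at least $\sum_tg(\theta_t,z_t)-1$. Lemma C.1 completes the proof. ∎

## Appendix E. Proof of Theorem V.2

**The network.** Let $D=RT$. A free product of finitely many finite groups is residually finite [18]: any finite subset maps injectively into some finite quotient. Apply this to the free product of $T'$ copies of $\mathbb Z_k$. Choose a finite quotient in which all reduced words of at most $D+1$ syllables remain distinct.

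The $n$ elements of this quotient are the nodes. Each left coset of the $t$-th factor, in any order and followed by a repository of its own, forms a copy of the line. It receives one request, in slot $t$. There are no other links.

Thus the paths of each slot partition the nodes. Root the network at any node $v$, and measure depth by the number of paths used to reach a node. The paths through nodes of depth at most $D$ form a hypertree. The allocation $x^v_t$ depends only on the policy's random bits and on the rows before $t$ of the arrays at depth at most $D$.

Draw one special model $\sigma_v$ per node. Draw the bits $\xi$ independently for each path, and fill the arrays as in Appendix C. Each $(\sigma_v,X^v)$ has the same law as on the line.

**Guessing from a node's own data.** Given $\sigma_v=m$, the array $X^v$ has density $\Lambda(X^v_{\cdot,m})$ with respect to $\nu^{\otimes M}$. By Lemma C.2, any guess $\hat\sigma$ based on $X^v$ is correct with probability
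$$\frac1M\sum_m\mathbb E_{\nu^{\otimes M}}\big[\Lambda(X^v_{\cdot,m})\mathbf 1\{\hat\sigma=m\}\big]\le\zeta+e^{-\gamma L}=:p.$$
Put $\omega=k\sqrt{6pkT/\gamma}$. For $C_\epsilon$ large enough,
$$\omega\le1/T,\qquad 3kTp\le1.$$

**Guessing from the whole tree.** For a node $u$ of the tree, let $S_u$ consist of the arrays of $u$ and its descendants down to depth $D$. If $u$ is not the root, omit the row $X^u_t$ for the slot $t$ of the path joining $u$ to its parent.

We claim that every guess of $\sigma_u$ from $S_u$ succeeds with probability at most $3p$. This holds at depth $D$, and we proceed by induction towards the root.

Consider a path from $u$ to its children, active in slot $t$, and write $z=z_t$. The data reached through this path are $O_t=(S_w,X^w_t)_w$, where $w$ ranges over the $k-1$ children on it. The pairs $(\sigma_w,S_w)$ are independent of one another and of the bits of this path. Consequently, given $(\sigma_u,X^u)$, the observations $O_t$ for different child paths are independent, and the law of $O_t$ depends only on $\xi^u_t$.

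Fix a child $w$, and let $\pi$ be the posterior law of $\sigma_w$ given $S_w$. By induction,
$$\mathbb E\|\pi\|_2^2\le\mathbb E\max_m\pi_m\le3p.$$
Put $Y=\sum_m\pi_mX^w_{t,m}$, and take $\mathrm{Law}(S_w)\otimes\mathrm{Ber}(z)^{\otimes M}$ as reference measure. Given $\xi^w_t=1$, the pair $(S_w,X^w_t)$ has density $Y/z$. Given $\xi^w_t=0$, it has density $(1-Y)/(1-z)$. With expectation under the reference measure, the total variation distance between these two laws is
$$\frac{\mathbb E|Y-z|}{2z(1-z)}\le\frac{\sqrt{z(1-z)\,\mathbb E\|\pi\|_2^2}}{2z(1-z)}\le\sqrt{\frac{3p}z}\le\frac\omega k.$$

Given all bits of the path, the law of $O_t$ is a product over the children. Any two such laws are therefore within distance $\omega$. So are the two mixtures obtained by conditioning only on $\xi^u_t=0$ or on $\xi^u_t=1$. These mixtures thus share a common component of mass $1-\omega$.

It follows that all the $O_t$ can be simulated by an observer to whom each bit $\xi^u_t$ is revealed independently with probability $\omega$. Revealing $j$ specified bits multiplies the best guessing probability by at most $2^j$, since the bits could instead be guessed at random. The success probability from $S_u$ is therefore at most
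$$p(1+\omega)^T\le ep\le3p.$$
This proves the claim.

**The regret.** Applied at the root, the claim shows that in each slot a node hosts its special model with probability at most $3p$.

Condition on $\sigma$, the slots before $t$, and the policy's random bits. If no node of a slot-$t$ path hosts its special model, the expected gain on that path is at most $1-(1-z_t)^k$. Unconditionally, it is at most $1-(1-z_t)^k+3kp$. The allocation $\sigma$ gains $k\theta_t$ there in expectation.

Summing over the $n/k$ paths of each slot gives regret at least
$$\frac nk\Big(\sum_tg(\theta_t,z_t)-3kTp\Big).$$
Lemma C.1 and $3kTp\le1$ complete the proof. ∎

## Appendix F. Proof of Theorem V.3

**Lemma F.1.** *Let $z\in(0,1/k]$, let $\eta$ be given by (3), and put $A=\ln(1-z+ze^\eta)$. For every $Z^*\ge0$,*
$$\psi\min\{1,Z^*\}-1+(1-z)^k\le d+\frac\lambda k\big(\eta Z^*-kA\big).$$

*Proof.* Since $\eta\ge0$, we may assume $Z^*\le1$. Let $\theta=ze^{\eta-A}$. Then $z\le\theta\le1/k$ and $\mathrm{kl}(\theta\|z)=\theta\eta-A$.

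By (3), $\psi-\lambda\eta/k\ge0$. Either this quantity is zero or $k\theta=1$. In both cases,
$$(\psi-\lambda\eta/k)Z^*\le(\psi-\lambda\eta/k)k\theta. \tag{9}$$
Add $\lambda A-1+(1-z)^k$ to both sides. The right side becomes $g(\theta,z)-\lambda\,\mathrm{kl}(\theta\|z)$, which is at most $d$. ∎

Let $x_*$ be an optimal static allocation. By monotonicity, we may assume that it fills every budget. Define the potential
$$\Psi_t=\sum_v\sum_mx^v_{*,m}\ln(1/y^v_{t,m}).$$
This is the relative entropy of $x_*$ with respect to $y_t$. It satisfies $\Psi_1=H$ and $\Psi_t\ge0$.

By the Pythagorean inequality for Bregman projections, the projection in Algorithm 1 does not increase the potential. Therefore
$$\Psi_t-\Psi_{t+1}\ge\sum_v\Big[\langle w^v,x^v_*\rangle-b_v\ln\sum_m\frac{y^v_{t,m}}{b_v}e^{w^v_m}\Big].$$

Write $q^v_\rho=q^{t,v}_\rho(u_\rho)$. The logarithm above is convex in $w^v$ and vanishes at 0. The weights $r^t_\rho/W$ at node $v$ sum to at most 1. Using also $e^{\eta q}\le1+(e^\eta-1)q$ for $q\in[0,1]$, the logarithm is at most
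$$\sum_\rho\frac{r^t_\rho}W\ln\Big(1+(e^{\eta_\rho}-1)\frac{\langle q^v_\rho,y^v_t\rangle}{b_v}\Big).$$

Fix $\rho$ and sum over its path with weights $b_v$. Pad with zero terms to total weight $k$. Jensen's inequality gives
$$\sum_vb_v\ln\Big(1+(e^{\eta_\rho}-1)\frac{\langle q^v_\rho,y^v_t\rangle}{b_v}\Big)\le k\ln\Big(1+(e^{\eta_\rho}-1)\frac{Z_\rho}k\Big)\le kA_\rho,$$
where $A_\rho=\ln(1-z_\rho+z_\rho e^{\eta_\rho})$. The last step holds because either $\eta_\rho=0$ or $Z_\rho\le kz_\rho$. With $Z^*_\rho=\sum_v\langle q^v_\rho,x^v_*\rangle$, we obtain
$$W(\Psi_t-\Psi_{t+1})\ge\sum_\rho r^t_\rho\big(\eta_\rho Z^*_\rho-kA_\rho\big). \tag{10}$$

The function $1-(1-Z/k)^k$ is increasing and 1-Lipschitz on $[0,k]$, and $kz_\rho\le Z_\rho+1/N$. The levels $u_\rho$ are independent of $y_t$ and of its rounding. Hence (1) and Lemma IV.1 give
$$\psi G_t(x_*)-\mathbb EG_t(x_t)\le\mathbb E\sum_\rho r^t_\rho\Big[\psi\min\{1,Z^*_\rho\}-1+(1-z_\rho)^k+\frac1N\Big].$$
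Apply Lemma F.1 and (10), and sum over $t$. The regret is at most
$$dN+1+\lambda WH/k=V(N,WH/k)+1.\qquad∎$$

## Appendix G. Proof of Proposition V.5

Here $\psi=1-1/e$. Put $c=1+\sqrt{N/(2e^2WH)}$ and modify Algorithm 1 as follows.

- Use $\mathcal Y^v=\{y\in[0,1]^M:\sum_ms^v_my_m=b_v\}$, starting from its constant vector.
- Compute the counter with total error at most $1/N$, as before. Set $\bar Z=\min\{\hat Z,1\}$ and $\eta=\min\{\psi/c,\ln(1/\bar Z)\}$.
- Multiply $y_m$ by $e^{w_m/s_m}$, without rescaling. Project onto $\mathcal Y^v$ in the divergence $\sum_ms_m\big(x_m\ln(x_m/y_m)-x_m+y_m\big)$.
- Round with weighted DepRound.

Weighted DepRound exceeds the budget by at most one model. It satisfies $\mathbb E\prod_m(1-q_mx_m)\le\prod_m(1-q_my_m)$ for $q\in[0,1]^M$ [1, Sec. IV-C and Appendix F]. The expected gain per request is therefore at least $1-e^{-\bar Z}-1/N$.

Choose $y_*\ge x_*$ with $y_*^v\in\mathcal Y^v$. Let $\Psi_t$ be the total divergence of $y_*$ with respect to $y_t$. Then $\Psi_1\le H$ and $\Psi_t\ge0$.

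At each node, the potential drops by at least $\langle w,y_*\rangle-\sum_ms_my_m(e^{w_m/s_m}-1)$. For $s\ge1$, we have $s(e^{w/s}-1)\le e^w-1$. Convexity then gives the analogue of (10):
$$W(\Psi_t-\Psi_{t+1})\ge\sum_\rho r^t_\rho\big[\eta_\rho Z^*_\rho-(e^{\eta_\rho}-1)\bar Z_\rho\big].$$

For one request type, put $a=\bar Ze^\eta\le1$ and $\delta=1-e^{-\eta}$. Arguing as in (9) and then as in (5),
$$\begin{aligned}
&\psi\min\{1,Z^*\}-(1-e^{-\bar Z})-c\big[\eta Z^*-(e^\eta-1)\bar Z\big]\\
&\qquad\le\psi a-\big(1-e^{-a(1-\delta)}\big)-ca(\eta-\delta)\\
&\qquad\le a\Big(\frac\delta e+\frac{\delta^2}2-\frac{c\delta^2}2\Big)\le\frac1{2e^2(c-1)}.
\end{aligned}$$
Here we used $\eta-\delta=-\ln(1-\delta)-\delta\ge\delta^2/2$. Summing over requests and slots bounds the regret by
$$\frac N{2e^2(c-1)}+cWH+1=\frac1e\sqrt{2NWH}+WH+1.\qquad∎$$
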